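# The Price of Guaranteed Rewards under Arbitrarily Varying Means

Claude

*Autonomous unpublished manuscript*

## Abstract

A fair bandit policy must pay each of $m$ protected arms a prescribed reward rate on every window of time, while earning as much as possible overall. We study this problem when the means of the $N$ arms change arbitrarily, assuming only that the targets are feasible on each round. Regret is measured against the best reward rate that a fair policy could secure if it knew the set of possible means. For every violation budget from $\sqrt T$ to a constant fraction of $T$, we determine the optimal regret up to logarithmic factors. When regret and violation count equally, the optimal rate is $N^{2/5}T^{3/5}$ for one protected arm and $N^{1/3}T^{2/3}$ for two or more. Violation $\sqrt T$ forces regret exponents $3/5$, $2/3$, $5/7$ and $3/4$ for $m=1,2,3$ and $m\ge4$. Regret $\sqrt{NT}$ forces violation $N^{1/4}T^{3/4}$. Our policies are efficient reductions to ordinary adversarial bandits. The lower bound moves the Lagrange multipliers along a random walk that rarely revisits a point.

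## 1 Introduction

An advertiser, a wireless user or a crowd worker cares about the reward it receives, and it cannot wait indefinitely for that reward. Sinha (2024) modelled this requirement as a bandit problem with a target reward rate for each protected arm, to be met on every long window. For i.i.d. rewards, his BanditQ policy has regret and violation $\tilde O(T^{3/4})$. He asked whether the approach extends to adversarial rewards and whether the rates can be improved.

Changing means create a specific difficulty. The share of pulls that an arm needs changes with its mean, so there may be no fixed fair way to divide the pulls.

**Example:** Two users each require rate $1/5$, and their channel means switch unpredictably between $(1,1/4)$ and $(1/4,1)$. Both states are feasible. But the weaker user needs $80\%$ of the slots, so no single distribution is feasible in both.

We allow any such sequence of feasible states, with no bound on its variation, and find the optimal trade-off between regret and violation. The table shows three points of this trade-off for fixed $N$, up to logarithms.

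| | $m=1$ | $m=2$ | $m=3$ | $m\ge4$ |
|---|---|---|---|---|
| Least regret with violation $\sqrt T$ | $T^{3/5}$ | $T^{2/3}$ | $T^{5/7}$ | $T^{3/4}$ |
| Least maximum of the two | $T^{3/5}$ | $T^{2/3}$ | $T^{2/3}$ | $T^{2/3}$ |
| Least violation with regret $\sqrt T$ | $T^{3/4}$ | $T^{3/4}$ | $T^{3/4}$ | $T^{3/4}$ |

### 1.1 Related Works

For stationary rewards, Baudry et al. (2024) gave instance-dependent and worst-case bounds for per-arm guarantees, and Ben Yahmed et al. (2026) added contexts.

For adversarial constraints, Mannor et al. (2009) showed that one cannot compete with the best action that is feasible only on average. Square-root rates are known against an action that is feasible on every round (Sinha and Vaze, 2024; Yu et al., 2026), including with noisy constraints and window violation (Aggarwal, 2026). Other results limit how far the constraints or the reference policy move (Huang et al., 2023; Si Salem, 2026; Stradi et al., 2026). None of these covers the example above under unrestricted switching.

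Our benchmark comes from approachability (Blackwell, 1956), in the opportunistic form of Bernstein et al. (2014), where the opponent stays in an unknown convex set. Marinov et al. (2026) obtain cumulative error $O(T^{3/4})$ efficiently and $O(T^{2/3})$ inefficiently, when the opponent's action is observed exactly. We observe only a noisy reward from one arm.

We borrow several tools:

- The Cauchy–Schwarz drift bound for proportional service is classical (Bonald and Massoulié, 2001), as are exponential queue weights (Shakkottai and Stolyar, 2002).
- Restarting a learner in blocks appears in Mannor et al. (2014) and Marinov et al. (2026).
- Unbiased rounding to a grid is used in calibration (Kakade and Foster, 2004).
- Section 4 uses the potential and the slightly lowered targets of Aggarwal (2026), who builds on Sinha and Vaze (2024) and Yu et al. (2026).

### 1.2 Our contributions

1. We determine the optimal regret–violation trade-off in $N$ and $T$, for every fixed target vector with total below one (Theorem 1).
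2. We introduce LotteryQ, which uses the queues to decide who receives each pull and passes the remaining pulls to a standard bandit algorithm. One tuning achieves $\tilde O(N^{1/3}T^{2/3})$ for both criteria, with constants independent of $m$ and the targets (Theorem 2).
3. We prove the matching lower bound. It holds for oblivious environments, even when the benchmark value and a strictly feasible distribution are known.

## 2 Problem formulation

There are $N\ge2$ arms and $T\ge N$ rounds. Arms $1,\dots,m$ are protected, with targets $\lambda_i>0$ and $\Lambda=\sum_i\lambda_i$. Before round $t$, the environment may inspect the entire past. It then selects a law for $r(t)\in[0,1]^N$, with mean $\mu(t)$. The policy pulls an arm $I_t$ using fresh randomness and observes only $r_{I_t}(t)$. Conditioning on the past always includes the selected law. An environment is *oblivious* if its laws are fixed in advance.

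**Fairness constraints:** A mean vector is *feasible* if its load $\rho(\mu)=\sum_{i\le m}\lambda_i/\mu_i$ is at most one. We assume that all $\mu(t)$ lie in some set $\mathcal M$ of feasible vectors, unknown to the policy. Since $\rho$ is convex, every vector in $\operatorname{conv}\mathcal M$ is feasible.

The shortfall of arm $i$ on a window $\mathcal I$ of consecutive rounds is $\Gamma_i(\mathcal I)=\sum_{t\in\mathcal I}(\lambda_i-r_i(t)\mathbf 1\{I_t=i\})$. Allowing the empty window, define
$$\mathbb V=\max_{i,\mathcal I}\mathbb E\,\Gamma_i(\mathcal I)\ \le\ \mathbb V^+=\mathbb E\max_{i,\mathcal I}\Gamma_i(\mathcal I).$$
Our upper bounds hold for $\mathbb V^+$, and our lower bound holds for $\mathbb V$. Every policy has $\mathbb V^+=\Omega(\sqrt T)$ when all rewards are i.i.d. Bernoulli with mean $\Lambda<1$.

**Offline benchmark and performance metric:** Write $\mu_{\max}=\max_j\mu_j$. Under a fixed mean $\mu$, the best fair distribution meets each target and gives the remaining pulls to a best arm. It earns $\mathrm{OPT}(\mu)=\Lambda+(1-\rho(\mu))\mu_{\max}$. We set
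$$\mathrm{Val}=\inf_{\mu\in\operatorname{conv}\mathcal M}\mathrm{OPT}(\mu),\qquad \mathrm{Regret}_T=T\,\mathrm{Val}-\mathbb E\sum_{t\le T}r_{I_t}(t).$$
For a singleton $\mathcal M$, this is the regret of Sinha (2024).

In general, $\mathrm{Val}$ is exactly the rate that can be secured with knowledge of $\mathcal M$. By drawing $\mu(t)$ independently from a mixture, the environment can simulate an i.i.d. bandit with any mean in $\operatorname{conv}\mathcal M$. So no policy with $\mathbb V=o(T)$ secures more. Conversely, a policy that knows $\mathcal M$ has regret and violation $\tilde O(\sqrt T)$, by the remark after Theorem 3.

Put $v=\mathrm{Val}-\Lambda$. Then
$$(1-\rho(\mu))\,\mu_{\max}\ge v\ge0\qquad\text{for all }\mu\in\operatorname{conv}\mathcal M.\tag{1}$$

**Main result:** Define $\mathcal R_m(D)=\sqrt{NT}+T\gamma^*$, where
$$\gamma^*=\begin{cases}\min\big\{(N/T)^{2/5},\ (N/D)^{2/3}\big\},&m=1,\\[3pt] \min\big\{(N/T)^{2/(m+4)},\ \sqrt{N/D},\ NT/D^2\big\},&m\ge2.\end{cases}$$
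The notation $\tilde O$ hides powers of $\log T$. Constants are universal in Section 3. Elsewhere they may depend on the target vector, and hence on $m$.

**Theorem 1.** *Fix targets with $\Lambda<1$. There is $c>0$ such that the following hold whenever $T\ge N\ge m+2$ and $\sqrt T\le D\le cT$.*

*(a) A polynomial-time policy has $\mathbb V^+=\tilde O(D)$ and $\mathrm{Regret}_T=\tilde O(\mathcal R_m(D))$ for every $\mathcal M$ and every environment.*

*(b) Any policy with $\mathbb V\le D$ in all oblivious feasible environments has $\mathrm{Regret}_T\ge c\,\mathcal R_m(D)/\log T$ in one of them.*

**The bandit subroutine:** We use copies of anytime EXP3-IX. Against any adaptive adversary with rewards in $[0,1]$, its regret after $k$ calls is $O(\sqrt{Nk}\log(N/\delta))$ with probability $1-\delta$ (Neu, 2015, Theorem 1). Any algorithm with this guarantee would serve. Let $\tilde N=C_0N\log^3T$, where $C_0$ is a large universal constant.

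**Lemma 1.** *Suppose a copy is called on round $\tau$ with conditional probability $a(\tau)$. Suppose its reward vector lies in $[0,1]^N$, has conditional mean $g(\tau)$, and is conditionally independent of that round's coins. With probability $1-T^{-4}$, for all $t\le T$, its reward up to round $t$ is at least*
$$\max_j\sum_{\tau\le t}a(\tau)g_j(\tau)-\sqrt{\tilde N\Big(1+\sum_{\tau\le t}a(\tau)\Big)}.$$

*Proof.* Let $A=\sum_{\tau\le t}a(\tau)$. Apply Freedman's inequality with a union bound over $j$, $t$ and $\lceil A\rceil$. The total reward of arm $j$ on the called rounds is within $O(\sqrt{A\log T}+\log T)$ of $\sum_\tau a(\tau)g_j(\tau)$. Likewise, the number of calls is $O(A+\log T)$. Now apply the EXP3-IX bound with a union bound over $k\le T$, padding unused calls with zero rewards. ∎

We use $O(T)$ copies, so the failure events change expectations by $O(1)$. We omit this term below.

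**Lemma 2.** *For each $u\in\mathbb R_+^m$ there is a distribution $q_u$ on the arms such that*
$$v\langle q_u,\mu\rangle+\sum_i\frac{u_i^2\mu_i}{\lambda_i}\ge\Big(v+\sum_iu_i\Big)^2\qquad\text{for all }\mu\in\mathcal M.$$

*Proof.* On the closed convex hull of $\mathcal M$, (1) gives $v/\mu_{\max}+\sum_i\lambda_i/\mu_i\le1$. Cauchy–Schwarz then gives the inequality with $\mu_{\max}$ in place of $\langle q_u,\mu\rangle$. The minimax theorem supplies one $q_u$ for all $\mu$. ∎

## 3 LotteryQ policy with a small violation budget

Fix an integer $1\le D\le T$ and put $\omega=T^{-4}$. An arm with $\lambda_i\le1/D$ receives no queue, since its shortfall is at most $|\mathcal I|/D$. For the other protected arms, set $\lambda_i'=\lambda_i-1/D$ and $\theta_i=1/(D\lambda_i')$. Sums of weights below run over these arms.

> **Algorithm 1 (LotteryQ).** Start with $Q=0$ and divide time into blocks of length $n$.
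>
> 1. At the start of a block, set $w_i=\omega e^{\theta_iQ_i/2}$, $W=\sum_iw_i$, $x_0=1/(1+W)$ and $x_i=w_ix_0$.
> 2. On each round, draw $J_t$ from $x$. If $J_t=i\ge1$, pull arm $i$. If $J_t=0$, let a copy of the subroutine choose the arm and observe its reward.
> 3. Let $Z_i(t)=r_i(t)\mathbf 1\{J_t=i\}$. At the end of the block, set $Q_i\leftarrow\big(Q_i+\sum_t(\lambda_i'-Z_i(t))\big)^+$.

Two rules specify the block length and the copy.

- **Restart rule.** Take $n=D$ and use a fresh copy in each block.
- **Grid rule.** Take $n=1$. Round each $w_i$ randomly and without bias to a neighbouring point $u_i$ of $\{\omega(1+\epsilon)^k:k\ge0\}$. Call the copy indexed by $u$, creating it on first use. If $W>T^2$, outcome $0$ pulls an arbitrary arm instead.

### 3.1 Analysis

Write $W'$ for the total weight after an update. Convexity and $1-e^{-\theta_i}\ge\theta_i/(1+\theta_i)=1/(D\lambda_i)$ give
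$$\mathbb E\big[e^{-\theta_iZ_i(t)}\mid\text{past}\big]\le1-\frac{x_i\mu_i(t)}{D\lambda_i}.\tag{2}$$

**Lemma 3.** *Suppose $\mathbb E[W'-W]\le1$ for every complete block. Then there is a random variable $H$ with $\mathbb EH=O(D\log T)$ such that, for all protected arms and all windows,*
$$\Gamma_i(\mathcal I)\le\sum_{t\in\mathcal I}(\lambda_i-Z_i(t))\le\lambda_iH+|\mathcal I|/D.$$
*Here $Z_i=0$ for arms without a queue.*

*Proof.* At every update $\mathbb EW\le T+1$, so $\mathbb E\max W\le(T+1)^2$. Also $Q_i/\lambda_i\le2D\ln(W/\omega)$. Let $H$ be $2D$ plus the maximum of $Q_i/\lambda_i$ over arms and times. Jensen's inequality bounds $\mathbb EH$.

The sum of $\lambda_i'-Z_i(t)$ over consecutive complete blocks is at most the queue after the last of them. The two partial blocks of a window add at most $2D\lambda_i$. ∎

**Theorem 2.** *The restart rule has $\mathbb V^+=O(D\log T+T/D)$. On every window $\mathcal I$,*
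$$|\mathcal I|\,\mathrm{Val}-\mathbb E\sum_{t\in\mathcal I}r_{I_t}(t)=\tilde O\big(|\mathcal I|\sqrt{N/D}+D\big).$$
*Here $\mathcal M$ need only contain the means in $\mathcal I$, provided the other means are feasible.*

*Proof.* **1. Bounding the violation.** Consider a complete block with average mean $\bar\mu$. Put
$$s=1-\rho(\bar\mu)\ge0,\qquad z_i=\frac{x_i\bar\mu_i}{\lambda_i},\qquad \xi_i=\exp\Big(z_i-\theta_i\sum_tZ_i(t)\Big).$$
By (2), $\xi_i$ has expectation at most one given the history before the block. Since $e^{1-z}\le1/z$, the new weight satisfies
$$w_i'\le\omega+w_i\sqrt{\xi_ie^{1-z_i}}\le\omega+\frac{w_i}2\Big(\xi_i+\frac1{z_i}\Big).$$
Now $\sum_iw_i/z_i\le(1-s)/x_0$ and $W=1/x_0-1$. Hence
$$W'-W\le\frac12\Big(1-\frac s{x_0}\Big)+\zeta,\qquad \zeta=N\omega+\frac12\sum_iw_i(\xi_i-1).\tag{3}$$
The conditional mean of $\zeta$ is at most $N\omega$, so Lemma 3 applies.

**2. Bounding the regret.** For a block inside $\mathcal I$, we claim that
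$$x_0\bar\mu_{\max}-v\ge\min\{v,x_0\}\,(1-s/x_0).\tag{4}$$
This is clear if $v=0$. Otherwise (1) gives $s\ge v$ and bounds the left side below by $v(x_0/s-1)$. If $x_0\ge v$, use $a-1\ge1-1/a$ with $a=x_0/s$. If $x_0<v$, use $v(x_0-s)/s\ge x_0-s$.

Let $\Psi(W)=\int_0^W\min\{v,1/(1+a)\}\,da$. This function is concave, lies between $0$ and $\ln(1+W)$, and has derivative $\min\{v,x_0\}$. By (3) and (4),
$$\mathbb E[x_0\bar\mu_{\max}-v]\ge2\,\mathbb E[\Psi(W')-\Psi(W)]-2N\omega.$$
By Lemma 1, the block's copy earns at least $Dx_0\bar\mu_{\max}-\sqrt{2\tilde ND}$. Sum over the complete blocks in $\mathcal I$ and use $\mathbb E\Psi(W)\le\ln(T+2)$. The copies earn at least $v|\mathcal I|-\tilde O(|\mathcal I|\sqrt{N/D}+D)$ in expectation.

By Lemma 3, the other lottery outcomes earn at least $\Lambda|\mathcal I|-\mathbb EH-m|\mathcal I|/D$. If $D\ge N$, then $m/D\le\sqrt{N/D}$, which proves the bound. If $D<N$, the bound is trivial. ∎

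Restarts become expensive when $D$ is small. The grid rule reuses what was learned at similar weights, and its rounding error is only of second order.

**Theorem 3.** *With $D=\lceil\sqrt T\rceil$ and $\epsilon=\min\{1,12(N/T)^{1/(m+4)}\ln T\}$, the grid rule satisfies*
$$\mathbb V^+=O(\sqrt T\log T),\qquad \mathrm{Regret}_T=\tilde O\big(T(N/T)^{2/(m+4)}+m\sqrt T\big).$$

*Proof.* **1. Bounding the violation.** On round $t$, put $z_i=x_i\mu_i(t)/\lambda_i$ and $Y=\sum_iw_iz_i$. Let $\alpha=e^{1/(2D)}-1$. By (2), Jensen's inequality and $(1+\alpha)/(2D)\ge\alpha$,
$$\mathbb E[w_i'\mid\text{past}]\le\omega+w_i(1+\alpha)\Big(1-\frac{z_i}{2D}\Big)\le\omega+w_i+\alpha w_i(1-z_i).$$
Thus $\mathbb E[W'-W\mid\text{past}]\le\alpha(W-Y)+N\omega$.

Cauchy–Schwarz and (1) give $W-1\le x_0W^2\le\rho(\mu(t))Y\le(1-v)Y$. Therefore
$$W-Y\le1-vY\le1,\tag{5}$$
and Lemma 3 applies. Summing the drift bound, with $\alpha\ge1/(2D)$, and then using (5), we also obtain
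$$\mathbb E\sum_t(W-Y)\ge-2,\qquad v\,\mathbb E\sum_tY\le T+2.\tag{6}$$

**2. Bounding the regret.** We may assume $\epsilon<1$, since otherwise the bound is trivial. Each coordinate uses at most $12\ln T/\epsilon$ grid points, so there are $K\le(T/N)^{m/(m+4)}$ copies. Their errors in Lemma 1 total at most $\sqrt{2\tilde NKT}$.

Suppose $v>0$, and compare copy $u$ with the distribution $q_{vu}$ of Lemma 2. The rounding satisfies $\mathbb E_uu_i=w_i$ and $\mathbb E_uu_i^2\le(1+\epsilon^2)w_i^2$. Hence
$$x_0\,\mathbb E_u\langle q_{vu},\mu(t)\rangle\ge vx_0\,\mathbb E_u\Big[\Big(1+\sum_iu_i\Big)^2-\sum_i\frac{u_i^2\mu_i(t)}{\lambda_i}\Big]\ge v\big(1+W-Y-\epsilon^2Y\big).$$
By (5), the right side is at most $2$. By Markov's inequality, the expected number of rounds with $W>T^2$ is $O(1)$. So by (6), the copies earn at least
$$vT-\epsilon^2T-\sqrt{2\tilde NKT}-O(1)$$
in expectation. This also holds trivially when $v=0$. Lemma 3 bounds the reward of the other outcomes as before. ∎

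**Remark:** A policy that knows $\mathcal M$ can play $q_{vw}$ on outcome $0$. The learning and rounding errors then vanish, leaving regret $O(\sqrt T\log T+m\sqrt T)$.

## 4 LotteryQ policy with a large violation budget

We now seek regret $R$ smaller than the violation budget $D$. Lowering the targets saves reward when the protected arms are expensive to serve, and this saving can pay for restarts. When they are cheap to serve, the policy must restart less often.

Throughout this section, $C$ is a sufficiently large constant, and
$$R\le D\le T,\qquad R^2\ge C\tilde NT,\qquad \beta=R/D,\qquad\kappa=D/(8T).$$
Let $\phi(q)=R(e^{q/D}-1-q/D)$ for $q\ge0$, and $\phi(q)=0$ otherwise. The *price* of a queue $q\ge0$ is $\pi=\phi'(q)=\beta(e^{q/D}-1)$. Taylor's theorem and $e^a\ge2a$ give, for $\delta\le D$,
$$\phi(q+\delta)-\phi(q)\le\pi\delta+\frac{2(\pi+\beta)\delta^2}D,\qquad D\pi\le2\phi(q)+R.\tag{7}$$

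> **Algorithm 2 (LotteryQ with prices).** Time is divided into stages, and stages into blocks. Start with $Q=0$ and an estimate $\hat v=1$ of $v$. Put $R'=(m+1)R$.
>
> 1. At the start of a block, set $\pi_i=\phi'(Q_i)$, $p=\beta+\sum_i\pi_i$ and $\underline p=\min\{p,1\}$. Run the lottery with probabilities $x_i$ proportional to $w_0=\hat v$ and $w_i=\lambda_i(1+\pi_i)$. Use a fresh copy for outcome $0$.
> 2. After $n$ rounds of the block, let $S_i=\sum_t(\lambda_i-Z_i(t))$ over those rounds and $Q_i'=(Q_i+S_i-\kappa n)^+$. The *wealth* $G$ is the total reward since round 1 minus $\sum_i\phi(Q_i')$.
> 3. The block is *complete* when $n=\lfloor D/(16\underline p)\rfloor$ or $\max_i|S_i|\ge D/2$. When it is complete or the stage ends, set $Q\leftarrow Q'$ and start a new block.
> 4. A stage ends when its length $\tau$ and wealth gain $\Delta G$ satisfy $\tau(\Lambda+\hat v)-\Delta G\ge3R'$. Then set $\hat v\leftarrow(\hat v-R'/\tau)^+$.

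### 4.1 Analysis

**Theorem 4.** *If also $RD^2\ge C\tilde NT^2$, then Algorithm 2 has $\mathrm{Regret}_T=O(R\log T)$ and $\mathbb V^+=O(D\log T)$.*

*Proof.* We may assume that $R\log T$ is a sufficiently small multiple of $T$, since otherwise both bounds are trivial.

For the first $n$ rounds of a block, let $\bar\mu$ be the average mean, $d_i=\lambda_i-x_i\bar\mu_i$ and $E_n=\sqrt{2\tilde Nn}$. Apply Lemma 1 and Azuma's inequality to every possible starting time. With probability $1-O(1/T)$, for every block and every $n$, the copy earns at least $nx_0\bar\mu_{\max}-E_n$, and $|S_i-nd_i|\le E_n$ for all $i$. We work on this event.

We show by induction over rounds that $\hat v\ge v$ and $G\ge-T$. These hypotheses give $\sum_i\phi(Q_i)\le2T$. By (7), every block begun so far then has
$$p\le(m+5)T/D.\tag{8}$$

**1. One block.** Let $W=\sum_{i=0}^mw_i$ and $s=1-\rho(\bar\mu)$. Then
$$\hat v-sW=\sum_{i\ge1}w_i\Big(\frac{\lambda_i}{x_i\bar\mu_i}-1\Big)=\sum_{i\ge1}(1+\pi_i)\Big(d_i+\frac{d_i^2}{x_i\bar\mu_i}\Big).$$
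By (1), $x_0\bar\mu_{\max}+sW\ge2\sqrt{\hat v\,s\bar\mu_{\max}}\ge2v$. Therefore
$$x_0\bar\mu_{\max}\ge2v-\hat v+\sum_i(1+\pi_i)(d_i+d_i^2).$$
Since $|S_i-nd_i|\le\min\{n,E_n\}$, we have $n(d_i+d_i^2)\ge S_i+S_i^2/(2n)-2E_n$. The protected outcomes earn $n\Lambda-\sum_iS_i$. So the block's total reward is at least
$$n(\Lambda+2v-\hat v)+\sum_i\Big[\pi_iS_i+(1+\pi_i)\frac{S_i^2}{2n}\Big]-(2m+2p+1)E_n.$$

The length limit gives $4(\pi_i+\beta)/D\le(1+\pi_i)/(4n)$, and $4\kappa n/D\le1/2$. By (7), the potential grows by at most
$$\sum_i\Big[\pi_iS_i+(1+\pi_i)\frac{S_i^2}{4n}-\frac{\kappa n}2(\pi_i-\beta)\Big].$$
Put $\hat N=2(2m+3)^2\tilde N$. Subtracting, the wealth gain is at least
$$n(\Lambda+2v-\hat v)-\frac{m+1}2\kappa\beta n+B,\qquad B=\frac{\kappa np}2+\sum_i\frac{S_i^2}{4n}-\max\{1,p\}\sqrt{\hat Nn}.$$

There are three cases.

- If the block reaches its length limit, then $\kappa^2\underline p^2n\ge\kappa^2R/32\ge4\hat N$. Hence $B\ge0$.
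- If some $|S_i|\ge D/2$, then $n\ge D/2$, which forces $p<1$. Now $S_i^2/(4n)\ge Dp\ge R\ge\sqrt{\hat NT}$, so again $B\ge0$.
- For an incomplete block, $B\ge-\sqrt{\hat NT}$ if $p\le1$, and $B\ge-p\hat N/(2\kappa)$ if $p>1$. By (8) and the hypotheses, $B\ge-R$.

**2. One stage.** Only the last block of a stage can be incomplete, and $\kappa\beta T=R/8$. So after $\tau$ rounds of the stage,
$$\tau(\Lambda+\hat v)-\Delta G\le2\tau(\hat v-v)+R'.\tag{9}$$
When the stage ends, this gives $\hat v-v\ge R'/\tau$. The update therefore preserves $\hat v\ge v$.

In one round, the left side of (9) increases by at most $2+3mp\le R'$, by (8). It thus never exceeds $4R'$, and the stage's loss satisfies
$$\tau\,\mathrm{Val}-\Delta G\le4R'-\tau(\hat v-v).$$

**3. All stages.** If a finished stage has positive loss, then $R'/\tau>(\hat v-v)/4$. Its update multiplies $\hat v-v$ by at most $3/4$. A stage can finish only while $\hat v-v\ge R'/T$. Hence $O(\log T)$ stages have positive loss, and
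$$G(t)\ge t\,\mathrm{Val}-O(R\log T)\ge-T.$$
This completes the induction. It also bounds the regret, because the total reward is at least $G(T)$.

Finally, (8) gives $Q_i=O(D\log T)$. The shortfall on any window is at most $\max Q_i+\kappa T$, plus $2D$ for each of two partial blocks. ∎

### 4.2 A single protected arm

For $m=1$, a grid of prices does better. Write $\lambda=\lambda_1$ and $b=1+1/\lambda$. After each round, set $Q\leftarrow(Q+\lambda-\kappa-Z(t))^+$, where now $Z(t)=r_1(t)\mathbf 1\{I_t=1\}$. Let $\pi=\phi'(Q)$ and $p=\pi+\beta$.

If $\pi\ge1/\lambda$, pull arm 1. Otherwise, round $p$ without bias to a neighbouring point of
$$p_j=\big(\sqrt\beta+j\sqrt\kappa/4\big)^2,\qquad j\ge0,$$
and call copy $j$. Its reward for arm $a$ is $r_a(t)(1+\pi\mathbf 1\{a=1\})/b$, a surrogate reward of the kind used by BanditQ.

**Theorem 5.** *Let $m=1$ and suppose also that $R^3D^2\ge\tilde N^2T^3$. Run this policy with $D$ replaced by $\min\{D,\sqrt{RT}\}$. Then $\mathrm{Regret}_T=O(R)$ and $\mathbb V^+=O(D\log T)$.*

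*Proof.* The replacement preserves all hypotheses and ensures $\kappa\le\beta$. Hence $p_{j+1}-p_j\le\sqrt{\kappa p_j}$, and the rounding variance is at most $\kappa p/4$.

For the rounded price $u=p_j-\beta$, put $w=\lambda(1+u)$ and $f(u)=w/(v+w)$. Compare copy $j$ with the distribution that pulls arm 1 with probability $f(u)$ and otherwise samples from $q_w$. By Lemma 2, its mean surrogate reward, multiplied by $b$, is at least
$$v+\lambda(1+u)+(\pi-u)f(u)\mu_1(t).$$
The function $f$ is 1-Lipschitz and $\mathbb E_uu=\pi$. Averaging over the rounding therefore gives at least $\mathrm{Val}+\lambda\pi-\kappa p/4$.

A forced pull meets the same bound, because
$$\mu_1+\pi(\mu_1-\lambda)\ge\lambda+1-\lambda/\mu_1\ge\mathrm{Val}.$$

Let $A_j$ be the sum of the call probabilities of copy $j$. The learning errors total at most
$$\sum_jb\sqrt{\tilde N(1+A_j)}\le\sum_j\Big[\frac{\kappa p_j(1+A_j)}4+\frac{b^2\tilde N}{\kappa p_j}\Big]\le\frac\kappa4\sum_tp+O(R).$$
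Here we used $\sum_jp_jA_j\le\sum_tp$, $\sum_j\kappa p_j=O(1)$ and $\sum_j1/p_j\le5/\sqrt{\kappa\beta}$. The hypothesis gives $\tilde N/(\kappa\sqrt{\kappa\beta})=O(R)$.

By (7), each round increases $\phi$ by at most $\pi(\lambda-\kappa-Z)+4p/D$, and $4/D\le\kappa/4$. Combining these bounds, for every $t$,
$$\mathrm{Regret}_t+\mathbb E\phi(Q(t))\le\mathbb E\sum_{\tau\le t}\Big(\frac34\kappa p-\kappa\pi\Big)+O(R)\le\kappa\beta T+O(R)=O(R).$$
Since $\mathrm{Regret}_t\ge-T$, (7) gives $\mathbb Ee^{Q(t)/D}=O(T)$. Thus $\mathbb V^+\le\mathbb E\max_tQ(t)+\kappa T=O(D\log T)$. ∎

**Proof of Theorem 1(a).** Let $D^\circ=N^{2/5}T^{3/5}$ for $m=1$, and $D^\circ=N^{1/3}T^{2/3}$ otherwise. For $D\le D^\circ$, use the better of Theorems 2 and 3.

For $D>D^\circ$, the last term in the definition of $\gamma^*$ is the smallest, and $\mathcal R_m(D)\le2D$. Put $a=C\tilde N/N$. Apply Theorem 4 or 5 with parameters $a\mathcal R_m(D)$ and $2aD$. If $2aD>T$, the violation bound is automatic, and a single copy has regret $\tilde O(\sqrt{NT})$ by Lemma 1. ∎

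## 5 Lower bound

We build many states with the same optimal reward, each with its own hidden best arm. Mixing different states lowers the load enough to make up for the loss of a common best arm, so the benchmark does not fall. The policy, however, must learn each state separately.

**The instances:** Put $v=(1-\Lambda)/2$, $A=N-m$ and $\lambda_*=\min\{v,\lambda_1,\dots,\lambda_m\}$. For a gap $\gamma>0$ and an integer $L\ge1$, set
$$\epsilon=\sqrt{32\gamma/\lambda_*},\qquad\beta=L\epsilon.$$
We will ensure $\beta\le v/4$. To each price vector $\pi\in\{\beta,\beta+\epsilon,\dots,2\beta-\epsilon\}^m$, assign an independent uniform label $b(\pi)$ among the $A$ unprotected arms. Let
$$M_\pi=\Lambda+v+\langle\lambda,\pi\rangle\in[1/2,\,1-v/2].$$
In state $\pi$, rewards are independent Bernoulli variables with these means:

- protected arm $i$ has mean $M_\pi/(1+\pi_i)$;
- arm $b(\pi)$ has mean $M_\pi$;
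- all other arms have mean $M_\pi-\gamma$, and are called *bad*.

**Lemma 4.** *For every labelling, all states are feasible, and any nonempty set of them has $\mathrm{Val}=\Lambda+v$.*

*Proof.* Put $y_0=v/M_\pi$ and $y_i=\lambda_i(1+\pi_i)/M_\pi$. These numbers are at least $\lambda_*$ and sum to one. Each state therefore has load $1-y_0$ and $\mathrm{OPT}=\Lambda+v$.

Consider a mixture of states whose largest weight is $\alpha$. Let $\bar y_i=1/\mathbb E[1/y_i]$ and $g=1-\sum_{i=0}^m\bar y_i$. The mixture has load $1-\bar y_0-g$, and $\bar M=\mathbb EM_\pi=v/\bar y_0$. For an independent copy $y'$ of $y$,
$$g=\sum_{i=0}^m\frac{\bar y_i}2\,\mathbb E\frac{(y_i-y_i')^2}{y_iy_i'}\ge\frac{\lambda_*}2\,\mathbb E\sum_{i=0}^m(\ln y_i-\ln y_i')^2.$$
The two states differ with probability at least $1-\alpha$. When they differ, some $\ln(y_i/y_0)$ differs by at least $\epsilon/2$, so the last sum is at least $\epsilon^2/8$. Hence $g\ge2\gamma(1-\alpha)$.

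The label of the most likely state has mean at least $\bar M-\gamma(1-\alpha)$ in the mixture. Since $\bar M\ge1/2$,
$$\mathrm{OPT}-\Lambda\ge\bar M(\bar y_0+g)-\gamma(1-\alpha)\ge v.\qquad∎$$

Divide time into $K$ phases of length $n=\lfloor Av^3/(128\gamma^2)\rfloor$, the last possibly shorter. Put $J=T/n\ge K-1$.

Let $X_k$ be a random walk on $\mathbb Z_{2L}^m$, independent of the labels. It starts uniformly, and its coordinates take independent steps uniform on $\{-h,\dots,h\}$. Phase $k$ uses the state
$$\pi_{k,i}=\beta+\epsilon\min\{X_{k,i},\,2L-1-X_{k,i}\}.$$
Given the walk and the labels, this environment is oblivious. We take $\mathcal M$ to be its set of states.

A policy might profit by underserving an arm at a high price and repaying it at a low price. The next lemma limits this profit. Let $\sigma_{k,i}$ be the expected reward of arm $i$ in phase $k$ minus its target, conditional on the walk and the labels.

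**Lemma 5.** *If $\mathbb V\le D$ in all these environments, then for each $i$,*
$$\mathbb E\sum_k(\pi_{k,i}-\beta)\sigma_{k,i}\ge-\beta D\big(1+2Jh^2/L^2\big).$$

*Proof.* Drop the index $i$. Set $q_0=0$ and $q_k=(q_{k-1}-\sigma_k)^+$. Each $q_k$ is an expected window shortfall, so $q_k\in[0,D]$. Since $\sigma_k\ge q_{k-1}-q_k$, summation by parts gives
$$\sum_k(\pi_k-\beta)\sigma_k\ge\sum_{k<K}q_k(\pi_{k+1}-\pi_k)-\beta D.$$
The policy cannot see future phases, so $q_k$ depends only on the labels and $X_1,\dots,X_k$. Given these, the next price increment has mean zero unless $\pi_k$ is among the $h$ lowest or $h$ highest grid values. That event has probability at most $2h/L$, and every increment has size at most $\beta h/L$. ∎

Call a phase *fresh* if its state has not appeared before.

**Lemma 6.** *A given phase fails to be fresh with probability $O\big(JL^{-m}+h^{-m}\sum_{j\le J}j^{-m/2}\big)$.*

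*Proof.* By the Berry–Esseen theorem, a sum of $j-1$ integer steps lies in a given interval of length $2h$ with probability $O(j^{-1/2})$. After one more step, each value has probability $O(1/(h\sqrt j))$.

This law is symmetric and unimodal. So each residue modulo $2L$ has probability at most $1/(2L)$ plus twice the largest point probability. Two residues give each price. Two phases at distance $j$ thus share a state with probability at most $(1/L+O(1/(h\sqrt j)))^m$. Sum over $j$. ∎

Let $U$ and $F$ be the expected numbers of pulls of unprotected arms and of bad arms, averaged over the construction.

**Lemma 7.** *If each phase is fresh with probability at least $1-v/4$, then $F\ge U/2-vT/4$.*

*Proof.* We use the testing argument of Auer et al. (2002). Condition on the walk and on the history before a fresh phase of length $n'\le n$. Its label is uniform. Let $U_b$ count the pulls of unprotected arm $b$ in this phase, and put
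$$Y_b=U_b-\tfrac12\sum_aU_a\in[-n'/2,\,n'/2].$$
Let $\mathbb P_b$ be the law with label $b$, and $\mathbb P_0$ the law in which all unprotected arms are bad. Since $A\ge2$, we have $\sum_b\mathbb E_0Y_b\le0$. Also
$$\mathrm{KL}(\mathbb P_0\Vert\mathbb P_b)\le\frac{\gamma^2\,\mathbb E_0U_b}{M_\pi(1-M_\pi)}\le\frac{4\gamma^2}v\,\mathbb E_0U_b.$$
Pinsker's and Jensen's inequalities give
$$\frac1A\sum_b\mathbb E_bY_b\le n'\sqrt{\frac{2n\gamma^2}{Av}}\le\frac{vn'}8.$$
A phase that is not fresh contributes at most $n'/2$. Summing over phases gives $(U-F)-U/2\le vT/4$. ∎

**Proof of Theorem 1(b).**

**1. Accounting.** Let $\bar R$ be the regret averaged over the construction, and let $\Sigma=\mathbb E\sum_{k,i}\sigma_{k,i}\ge-mD$. If protected rewards are weighted by $1+\pi_i$, every arm has mean $M_\pi$, except that b 	ad arms lose $\gamma$. By Lemmas 4 and 5,
$$\bar R=\gamma F+\mathbb E\sum_k\langle\pi_k,\sigma_k\rangle\ge\gamma F+\beta\Sigma-m\beta D(1+2Jh^2/L^2).$$
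The unprotected arms earn $vT-\bar R-\Sigma$ in expectation, and this is at most $U$. Under the hypothesis of Lemma 7, we get $F\ge vT/4-(\bar R+\Sigma)/2$. Substituting and using $\gamma\le\beta\le1$,
$$\bar R\ge\frac{\gamma vT}8-2m\beta D\Big(1+\frac{Jh^2}{L^2}\Big).\tag{10}$$

**2. The term $\sqrt{NT}$.** Use a single phase, with all prices equal to $\beta=\gamma=\sqrt{Av^3/(128T)}$. A single state needs no grid spacing, and the term $Jh^2/L^2$ is absent. For $D\le vT/(32m)$, the same accounting gives $\bar R\ge\gamma vT/16=\Omega(\sqrt{NT})$.

**3. The term $T\gamma^*$.** Take $\gamma=\eta\gamma^*$ with $\eta=c_0/\ln T$. We choose a large constant $C_1$ first and then a small $c_0$, which also ensures $n\ge1$. If $n\ge T$, then $\gamma T\le\sqrt{NT}$ and step 2 suffices. Otherwise $1<J=O(\gamma^2T/N)$. Set
$$h=\begin{cases}\lceil C_1\sqrt J\,\rceil,&m=1,\\ \lceil C_1\sqrt{\ln T}\,\rceil,&m\ge2,\end{cases}\qquad L=\min\Big\{\lceil h\sqrt J\,\rceil,\ \Big\lfloor\frac v{4\epsilon}\Big\rfloor\Big\}.$$
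The second entry of the minimum is $\Theta(\gamma^{-1/2})$ and ensures $\beta\le v/4$.

Since $\gamma^*\le(N/T)^{2/(m+4)}$, we have $J\gamma^{m/2}=O(\eta^2)$. Thus $JL^{-m}\le1/C_1+O(\eta^2)$. The other term in Lemma 6 is $O(1/C_1)$, so the hypothesis of Lemma 7 holds.

The subtracted term in (10) equals
$$2m\epsilon D\,(L+Jh^2/L)=O\big(Dh\sqrt{\gamma J}+Dh^2J\gamma\big).\tag{11}$$

- For $m\ge2$, the bound $\gamma^*\le NT/D^2$ gives $JD^2=O(\eta\gamma T^2)$. The bound $\gamma^*\le\sqrt{N/D}$ gives $JD=O(\eta^2T)$. Hence (11) is $O(h\sqrt\eta+h^2\eta^2)\gamma T=O(\sqrt{c_0})\gamma T$.
- For $m=1$, we have $h^2=O(J)$ and $J\sqrt\gamma=O(1)$. So (11) is $O(DJ\sqrt\gamma)$. Since $\gamma^*\le(N/D)^{2/3}$, this is $O(\eta)\gamma T$.

For small $c_0$, (10) gives $\bar R\ge\gamma vT/16$. Some realization of the walk and labels has at least this regret. Taking the larger of the bounds from steps 2 and 3 proves the claim. ∎

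**Remark:** In all these instances, $\mathrm{Val}=(1+\Lambda)/2$. The fixed shares $\lambda_i(1+v/2)/(1-v)$ meet every target and sum to less than one. The lower bound therefore survives both Slater's condition and knowledge of the benchmark value.

## 6 Conclusion and open problems

Per-arm reward guarantees can be maintained under arbitrary feasible changes of the means, and Theorem 1 gives their optimal cost. Although each criterion alone can be held near $\sqrt T$, no policy achieves both, whatever its Lyapunov function or subroutine.

Three questions remain open. First, our benchmark is a worst-case value over $\mathcal M$, and a favourable sequence may permit more reward. Theorem 2 adapts to the value on each window, but we do not know whether the same trade-off holds for the convex envelope of $\mathrm{OPT}$ evaluated at the realized average mean. Second, we have not determined the trade-off below $\sqrt T$ for the weaker metric $\mathbb V$. Third, the sharp dependence on the targets is unknown.

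## References

- V. Aggarwal. Constrained online learning with noisy constraint values. arXiv:2609.06921, 2026.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.
- D. Baudry, N. Merlis, M. Molina, H. Richard and V. Perchet. Multi-armed bandits with guaranteed revenue per arm. *AISTATS*, 2024.
- A. Ben Yahmed, H. El Ferchichi, M. Abeille and V. Perchet. Contextual multi-armed bandits with minimum aggregated revenue constraints. *ICLR*, 2026.
- A. Bernstein, S. Mannor and N. Shimkin. Opportunistic approachability and generalized no-regret problems. *Mathematics of Operations Research*, 2014.
- D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 1956.
- T. Bonald and L. Massoulié. Impact of fairness on Internet performance. *SIGMETRICS*, 2001.
- J. Huang, L. Golubchik and L. Huang. Queue scheduling with adversarial bandit learning. arXiv:2303.01745, 2023.
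- S. Kakade and D. Foster. Deterministic calibration and Nash equilibrium. *COLT*, 2004.
- S. Mannor, V. Perchet and G. Stoltz. Approachability in unknown games: Online learning meets multi-objective optimization. *COLT*, 2014.
- S. Mannor, J. Tsitsiklis and J. Y. Yu. Online learning with sample path constraints. *JMLR*, 2009.
- T. Marinov, M. Mohri, P. Okoroafor, J. Schneider and J. Zimmert. Efficient opportunistic approachability. arXiv:2602.21328, 2026.
- G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*, 2015.
- S. Shakkottai and A. Stolyar. Scheduling for multiple flows sharing a time-varying channel: The exponential rule. *AMS Translations*, 2002.
- T. Si Salem. Bandits in flux: Adversarial constraints in dynamic environments. arXiv:2601.19867, 2026.
- A. Sinha. BanditQ: Fair bandits with guaranteed rewards. *UAI*, 2024. arXiv:2304.05219.
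- A. Sinha and R. Vaze. Optimal algorithms for online convex optimization with adversarial constraints. *NeurIPS*, 2024.
- F. E. Stradi, K. Kalupahana, M. Castiglioni, A. Marchesi and N. Gatti. Truly adapting to adversarial constraints in constrained MABs. arXiv:2602.14543, 2026.
- K. Yu, J. Lee and D. Lee. Constrained online convex optimization without Slater's condition. arXiv:2606.31480, 2026.
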